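\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vech}{\operatorname{vech}}
\newcommand{\Sz}{\operatorname{AsySz}}

\begin{document}

\title{The Asymptotic Size of Plug-In Tests in Low-Dimensional Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper calculates how many degrees of freedom can be saved by plugging in the nuisance parameters of a factor model when nothing is assumed about identification and the errors are uncorrelated but possibly dependent.
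We study the plug-in Anderson-Rubin statistic for a factor variance and the generalized method of moments $J$ statistic, both minimized over positive definite factor covariance matrices and unrestricted error variances.
With $m$ factors and $p\ge 2m+2$ variables ($p\ge 2m+1$ for the first statistic), the least favorable limit distribution is an equal mixture of two chi-squared distributions.
Its mean exceeds the usual degrees of freedom by $m(p-m-1)-1/2$.
With one or two factors, under conditions on the loadings, a lower bound on the eigenvalues of the factor covariance matrix justifies the usual Anderson-Rubin critical value if and only if the bound is of larger order than $n^{-1/2}$.
With two factors, bounding the factor variances is not enough.
With one factor and no bound, the size of the plug-in K test tends to one as $p$ grows, even for normal data.
\end{abstract}

\section{Introduction}

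Factor models with a handful of measurements are a standard way to describe latent skills and investments, and their parameters are often poorly identified.
\cite{Cox2022a} shows how to test hypotheses in such models when there are one or two factors.
His reparameterizations turn every parameter but one into a variance or covariance of the observed variables.
These can be estimated and plugged into the Anderson-Rubin (AR) statistic of \cite{StockWright2000} or the K statistic of \cite{Kleibergen2005}.
Compared with projection, each plugged-in parameter removes one degree of freedom from the critical value.

The plugged-in parameters are $\sqrt n$-estimable at every point of the model, so one might hope that the tests are valid on the whole model.
\citet[Remark 2.3]{Cox2022a} points out that the reparameterizations need no lower bound on the factor variances, although he imposes one to help with computation and with uniform validity.
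This paper asks how far that bound can be relaxed, and how much of the saving survives without it.

We give an exact answer for any number of factors, $m$, when the number of variables is $p\ge 2m+1$.
Apart from the error variances, the plug-in AR test for a factor variance subtracts $mp-m(m-1)/2-1$ degrees of freedom.
We show that $m(m+3)/2-1/2$ of them can always be subtracted, and no more, however large $p$ is.
(Half a degree of freedom stands for an equal mixture of two adjacent chi-squared distributions.)
A parallel formula holds, for $p\ge 2m+2$, for the generalized method of moments (GMM) $J$-test of the number of factors.
The lower bound comes from an iid example with fixed loadings that satisfy the identification condition of \cite{AndersonRubin1956}.
The factor variances in the example are of order $n^{-1/2}$, and the errors are uncorrelated but dependent.
The matching upper bound supplies the smallest fixed critical value that needs no identification assumption.

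We then return to one and two factors, with bounded loadings and, for two factors, a uniform version of Cox's assumption on the loadings.
The usual AR critical value is valid exactly when the lower bound on the eigenvalues of the factor covariance matrix is of larger order than $n^{-1/2}$.
A bound on the variances alone does not suffice, because two factors can be highly correlated.
With two factors and five variables, the nominal 5\% test has asymptotic size 15.6\% with bounds on the variances and 36.6\% without.
For the plug-in K test, dependence between the errors is not needed.
With one factor of small variance and normal data, its null rejection probability approaches one as $p$ grows.
None of this contradicts the validity of Cox's tests when the factor covariance matrix has a nonsingular limit.

\cite{GKMC2012} study the corresponding question in homoskedastic instrumental variables regression.
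They find that the plug-in AR test has correct size and that the plug-in K test does not.
\cite{GKM2022} extend the positive result to approximately Kronecker covariance matrices, and \cite{Lee2014} shows by example that it fails for general ones.
The idea that an unfavorable covariance matrix can defeat a plug-in AR test comes from that literature.
Our contribution is the exact worst case for factor models, where the covariance matrix must also be generated by the fourth moments of the data.

\cite{Drton2009} derives nonstandard limits of likelihood ratio statistics at singular points of the normal one-factor model.
\cite{ChenFang2019} show that common rank tests can over-reject when the true rank is below the hypothesized one.
\cite{Cox2022b} documents difficulties for plug-in tests that are caused by inequality constraints.
These papers do not give a least favorable distribution for the statistics studied here.

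\cite{AndrewsMikusheva2016} bound minimum distance statistics using the curvature of the null hypothesis.
As \citet[Remark 5.3]{Cox2022a} notes, that bound gives nothing beyond projection in factor models.
Our upper bound instead runs a martingale inside the null hypothesis.
This device is due to \cite{Klartag2018}, who builds on Eldan's stochastic localization to treat complex-analytic sets.
We use the affine pieces of the factor model in place of the complex structure.

Section 2 defines the tests.
Section 3 states the result for any number of factors.
Sections 4 and 5 treat one and two factors.
Section 6 reports numerical values, and Section 7 concludes.
All proofs are in the Supplemental Materials at the end of the paper.

\section{The Factor Model and the Tests}

The $p$ observed variables satisfy
\begin{equation}
W_i=\Lambda f_i+\epsilon_i,\qquad i\in\{1,\dots,n\}.\label{model}
\end{equation}
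The $m$ factors and the errors have mean zero and are uncorrelated with each other.
The factors have a positive definite covariance matrix $\Sigma$, with diagonal $\sigma_1^2,\dots,\sigma_m^2$.
The errors have a diagonal covariance matrix $\Phi$.
The top $m\times m$ block of $\Lambda$ is $I_m$.
Write $\gamma$ for the free entries of $(\Lambda,\Sigma,\Phi)$, and let
\[
\bar g_n(\gamma)=\vech\Big(n^{-1}\sum_{i=1}^nW_iW_i'-\Lambda\Sigma\Lambda'-\Phi\Big),\qquad
Q_n(\gamma)=n\,\bar g_n(\gamma)'\widehat V_n^{-1}\bar g_n(\gamma).
\]
The matrix $\widehat V_n$ does not depend on $\gamma$.
In all our examples it is the sample covariance matrix of $\vech(W_iW_i')$.

We treat two statistics together, indexed by the number of hypothesized variances, $h\in\{0,1\}$:
\begin{equation}
T_n=\inf\{Q_n(\gamma):\ \Sigma\text{ is positive definite, and }\sigma_m^2=\beta_0\text{ if }h=1\}.\label{stat}
\end{equation}
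The diagonal of $\Phi$ is unrestricted in (\ref{stat}), which is the same as treating the variances of the observed variables as free parameters.
When $h=0$, $T_n$ is the $J$ statistic of \cite{Hansen1982} and \cite{Browne1984}.
When $h=1$, it is the plug-in AR (AR-Plug) statistic for $H_0:\sigma_m^2=\beta_0$.
Its value does not depend on how the nuisance parameters are written.
The usual critical value, $c_\alpha$, is the $1-\alpha$ quantile of $\chi^2_{\nu_0}$, where
\[
\nu_0=\binom{p-m}{2}-m+h.
\]

\begin{definition}\label{def}
A null sequence is a sequence of data generating processes that satisfy (\ref{model}) with parameters $\gamma_n$, such that $\sqrt n\,\bar g_n(\gamma_n)\to_dN(0,V)$ and $\widehat V_n\to_pV$ for some positive definite $V$.
When $h=1$, $\beta_0$ is the true value of $\sigma_m^2$ at each $n$.
For a class of null sequences, $\Sz(c)$ is the supremum over the class of $\limsup_nP(T_n>c)$.
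\end{definition}

\textbf{Remarks.} \textbf{2.1.} Letting $\beta_0$ vary with $n$ is what uniform coverage of a confidence interval requires.
Section 5 gives an example in which $\beta_0$ is fixed.

\textbf{2.2.} Each null sequence has a nonsingular $V$, but we place no common bound on its condition number.
We also do not assume that the errors are independent of each other.
Robustness to such features is the reason for estimating $V$ without restrictions.
\qed

\section{Any Number of Factors}

Let $\bar\chi^2_\nu$ denote the equal mixture of $\chi^2_\nu$ and $\chi^2_{\nu+1}$, and set
\begin{equation}
\nu=\binom p2-\binom{m+2}{2}+h=\nu_0+m(p-m-1)-1.\label{nu}
\end{equation}

The example uses the following loadings.
Split the variables into groups $\mathcal I_1,\dots,\mathcal I_{m+1}$, with $a\in\mathcal I_a$ for $a\le m$.
Every group has at least two members, except that $\mathcal I_m=\{m\}$ when $h=1$.
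For $a\le m$, the variables in $\mathcal I_a$ have loading one on factor $a$ and zero on the others.
The variables in $\mathcal I_{m+1}$ have loading one on every factor.
Call this matrix $\Lambda_*$.

\begin{theorem}\label{main}
Let $m\ge1$, $h\in\{0,1\}$, $p\ge 2m+2-h$, and $c>0$.

(a) Along every null sequence, $\limsup_nP(T_n>c)\le P(\bar\chi^2_\nu>c)$.

(b) For every $b>0$ and $\delta>0$, there is an error distribution with mean zero, covariance matrix $I_p$, and finite moments of all orders that has the following property.
The iid model with $\Lambda=\Lambda_*$ and $f_i\sim N(0,bn^{-1/2}I_m)$ independent of $\epsilon_i$ is a null sequence, and
\[
\liminf_nP(T_n>c)\ge P(\bar\chi^2_\nu>c)-\delta.
\]
Consequently, $\Sz(c)=P(\bar\chi^2_\nu>c)$ for the class of all null sequences.
\end{theorem}

\textbf{Remarks.} \textbf{3.1.} The $1-\alpha$ quantile of $\bar\chi^2_\nu$ is a valid critical value, and no smaller constant is.
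These quantiles are tabulated, for a different purpose, in \cite{KoddePalm1986}.
The theorem does not rule out gains from data-dependent critical values or from other statistics.
It also does not determine the size over the smaller class of normal errors.

\textbf{3.2.} For fixed $m$ and large $p$, we have $\sqrt{2\nu_0}\sim p$ and $\nu-\nu_0\sim mp$.
By the central limit theorem,
\begin{equation}
\lim_{p\to\infty}\Sz(c_\alpha)=P(N(0,1)>z_{1-\alpha}-m),\label{largep}
\end{equation}
where $z_{1-\alpha}$ is the standard normal quantile.
At the 5\% level, the limit is 26\% with one factor, 64\% with two, and 91\% with three.

\textbf{3.3.} Any $m$ of the $m+1$ distinct rows of $\Lambda_*$ are linearly independent.
It follows that $\Lambda_*$ satisfies the row-deletion condition of \cite{AndersonRubin1956}, so the example is identified at every $n$.

\textbf{3.4.} Restricting the infimum in (\ref{stat}) can only increase $T_n$.
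Part (b) therefore continues to hold if nonnegative error variances are imposed.
For the same reason, when $p\ge2m+2$, part (b) with $h=0$ shows over-rejection by the AR-Plug test of any other scalar hypothesis that is true in the example, such as a hypothesis on a loading.

\textbf{3.5.} Some implementations allow the fitted $\Sigma$ to be indefinite.
In that case, for $p\ge4m+2$, part (b) holds with different loadings and with a chi-squared distribution on $\binom p2-(m+1)(2m+1)$ degrees of freedom in place of $\bar\chi^2_\nu$; see Section \ref{lower}.
Part (a) still applies, so the limit in (\ref{largep}) is unchanged.
\qed

\section{One Factor}

The case $p=3$ shows how the example works.
Let $\rho_j=\mathrm{Cov}(W_{1i},W_{ji})$ and $\tau_{23}=\mathrm{Cov}(W_{2i},W_{3i})$.
The hypothesis $\sigma_1^2=\beta_0$ says that
\[
(\rho_2-\rho_3)^2=(\rho_2+\rho_3)^2-4\beta_0\tau_{23}.
\]
Suppose $\rho_2=\rho_3$, and suppose that $\rho_2+\rho_3$ and $\tau_{23}$ are estimated far more precisely than $\rho_2-\rho_3$.
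Efficient weighting then keeps the fitted right-hand side close to zero.
When $\beta_0$ is small, this leaves the fitted $\rho_2-\rho_3$ no room to follow its sample counterpart, which contributes a $\chi^2_1$ term.
In addition, the sample version of the right-hand side is negative about half the time, which contributes another half degree of freedom.
With more variables, the left-hand side becomes a sum of squares, and a few precise moments hold all the loadings in place.

The next proposition finds the weakest lower bound on the variance that prevents this.

\begin{proposition}\label{one}
Let $m=h=1$ and $p\ge3$, and let $s_n\to0$ be positive constants.
Consider the null sequences with bounded loadings and $\sigma_1^2\ge s_n$.
If $\sqrt n\,s_n\to\infty$, then $\Sz(c_\alpha)\le\alpha$.
Otherwise, $\Sz(c_\alpha)=P(\bar\chi^2_\nu>c_\alpha)>\alpha$.
\end{proposition}

We next consider the plug-in K (K-Plug) test.
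When $m=h=1$, the infimum in (\ref{stat}) is attained at some $\hat\gamma$.
The statistic $K_n$ is the squared length of the projection of $\sqrt n\,\widehat V_n^{-1/2}\bar g_n(\hat\gamma)$ onto the columns of $\widehat V_n^{-1/2}\partial\bar g_n(\hat\gamma)/\partial\gamma'$.
It is compared with a $\chi^2_1$ quantile.

\begin{proposition}\label{ktest}
Let $m=h=1$ and fix $\kappa>0$.
Let the data be iid normal with $\Lambda=(1,0,\dots,0)'$, $\Phi=I_p$, and $\sigma_1^2=\beta_0=\kappa^2\sqrt{p/n}$.
For every $c>0$,
\[
\lim_{p\to\infty}\liminf_{n\to\infty}P(K_n>c)=1.
\]
\end{proposition}

\textbf{Remarks.} \textbf{4.1.} The factor variance is unidentified in Proposition \ref{ktest}, which is the situation the test is meant to cover.
The test fails because the fitted loadings absorb sampling noise, and this moves the score for the variance away from zero.

\textbf{4.2.} The limit in $n$ is taken first.
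Thus the proposition concerns the asymptotic size in models with a fixed number of variables.
\qed

\section{Two Factors}

\cite{Cox2022a} tests $\sigma_2^2$ under the assumption that $\lambda_{31}$ and $\lambda_{41}$ are nonzero.
We keep a uniform version of that assumption.

\begin{proposition}\label{two}
Let $m=2$, $h=1$, and $p\ge5$.
Consider the null sequences in which the loadings are bounded and $|\lambda_{31}|$ and $|\lambda_{41}|$ are bounded away from zero.

(a) Require, in addition, that the smallest eigenvalue of $\Sigma$ be at least $s_n$, where $s_n\to0$ is positive.
If $\sqrt n\,s_n\to\infty$, then $\Sz(c_\alpha)\le\alpha$.
Otherwise, $\Sz(c_\alpha)=P(\bar\chi^2_\nu>c_\alpha)>\alpha$.

(b) Require instead that $\sigma_1^2$ and $\sigma_2^2$ be bounded away from zero and infinity.
Then $\Sz(c)=P(\bar\chi^2_{\nu'}>c)$ for every $c>0$, where $\nu'=\binom{p-1}{2}-3=\nu_0+p-4$.
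\end{proposition}

\textbf{Remarks.} \textbf{5.1.} The size in part (b) is approached by iid models with $\sigma_2^2=\sigma_{12}=1$ and $\sigma_1^2=1+n^{-1/2}$.
For $j\ge3$, they have $\lambda_{j1}=1$ and arbitrary fixed $\lambda_{j2}$.
The hypothesis, $\sigma_2^2=1$, does not move with $n$.

\textbf{5.2.} In these models, the correlation between the factors is $1-O(n^{-1/2})$.
They lie close to a one-factor model, so they are relevant when it is unclear whether one or two factors are present.
\qed

\section{Numerical Values}

Table \ref{tab} evaluates the formulas for the numbers of variables in the simulations and application of \cite{Cox2022a}.
The entries are chi-squared probabilities and quantiles, and no simulation is involved.

\begin{table}[ht]
\centering
\caption{Asymptotic Size and Critical Values of Nominal 5\% Tests}\label{tab}
\medskip
\begin{tabular}{lcccccccc}
\hline\hline
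&&&&&&\multicolumn{3}{c}{Critical Value}\\
\cline{7-9}
Test&$m$&$p$&$\nu_0$&$\nu$&Size (\%)&Usual&Sharp&Projection\\
\hline
AR-Plug&1&3&1&1&9.8&3.84&5.14&12.59\\
AR-Plug&1&5&6&8&15.4&12.59&16.27&25.00\\
$J$&1&5&5&7&16.7&11.07&14.85&25.00\\
AR-Plug&2&5&2&5&36.6&5.99&11.91&25.00\\
AR-Plug$^*$&2&5&2&3&15.6&5.99&8.76&25.00\\
\hline
\end{tabular}

\medskip
\parbox{0.9\textwidth}{\footnotesize {\em Note:} ``Size'' uses the usual critical value. ``Sharp'' is the 95\% quantile of $\bar\chi^2_\nu$. ``Projection'' uses $p(p+1)/2$ degrees of freedom. The starred row is for the class in Proposition \ref{two}(b) and reports $\nu'$. The other rows are for all null sequences.}
\end{table}

\textbf{Remark on Table \ref{tab}.} \textbf{6.1.} The sizes are worst cases, and they need not describe a typical dataset.
In these small models, the sharp critical values keep most of the reduction that plugging in achieves over projection.
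\qed

\section{Conclusion}

The ability to estimate the nuisance parameters at the $\sqrt n$ rate does not by itself justify plugging them in.
With uncorrelated errors and $p\ge2m+1$, the number of degrees of freedom that the AR-Plug test can save on the loadings and the factor covariance matrix does not grow with $p$.
In the one- and two-factor settings above, the full saving is recovered exactly when the eigenvalues of the factor covariance matrix are required to be of larger order than $n^{-1/2}$.

\appendix
\section{Supplemental Materials}

\subsection{Reduction to a Distance}

Let $d=\binom p2$, and let $\off(X)\in\R^d$ list the entries above the diagonal of a symmetric matrix $X$.
We write $|\cdot|$ for the Euclidean or Frobenius norm.
For positive definite $U$, let $\|u\|_U^2=u'U^{-1}u$, and let $\dist_U$ be the associated distance.
We repeatedly use the following fact.
Minimizing $\|u\|_U$ over some coordinates of $u$ gives the norm of the other coordinates based on their block of $U$.

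Call a $p\times m$ matrix $L$, with rows $\ell_j'$, \emph{admissible} if $h=0$, or if $h=1$ and $|\ell_m|^2=b$, where $b>0$.
Let $\C(b)$ be the closure of $\{\off(LL'):L\text{ admissible}\}$.
Note that $\C(b)=b\,\C(1)$.

Along a null sequence, let $t_n=\sqrt n\off(\Lambda_n\Sigma_n\Lambda_n')$, and let $b_n$ be $\sqrt n$ times the true $\sigma_m^2$.
Let $Z_n$, $\widehat U_n$, and $U$ be the parts of $\sqrt n\,\bar g_n(\gamma_n)$, $\widehat V_n$, and $V$ that correspond to covariances.
The matrices $\sqrt n\Lambda\Sigma\Lambda'$ allowed in (\ref{stat}) are the matrices $LL'$ with $L$ admissible and its top block invertible.
Such $L$ are dense among admissible matrices.
After minimizing over $\Phi$, we obtain
\[
T_n^{1/2}=\dist_{\widehat U_n}(t_n+Z_n,\C(b_n)),\qquad t_n\in\C(b_n).
\]
By the Skorokhod representation, we may assume $(Z_n,\widehat U_n)\to(Z,U)$ almost surely, with $Z\sim N(0,U)$.
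The distance is Lipschitz in $Z_n$ and at most $\|Z_n\|_{\widehat U_n}$.
The ratio of the norms based on $\widehat U_n$ and $U$ tends to one uniformly.
Therefore,
\begin{equation}
T_n^{1/2}=\dist_U(t_n+Z,\C(b_n))+o_p(1).\label{reduce}
\end{equation}

\subsection{Proof of Theorem \ref{main}(a)}

In this subsection, fix $b$ and $h$, and reorder the variables so that the constrained row is the first.
Write $\C_{p,m}$ for $\C(b)$.
The set $\C_{p,0}$ is $\{0\}$ if $h=0$ and empty if $h=1$.
Let $t_{-j}$ be $t$ without the $p-1$ entries that involve variable $j$.
Call $t$ \emph{reducible} if $t_{-j}\in\C_{p-1,m-1}$ for some $j>h$.

\begin{lemma}\label{red}
Let $p\ge3$.
(i) Every reducible point belongs to $\C_{p,m}$.
(ii) If $L_n$ is an unbounded sequence of admissible matrices and $\off(L_nL_n')\to t$, then $t$ is reducible.
(iii) If $L$ is admissible and its first $p-2$ rows do not span $\R^m$, then $\off(LL')$ is reducible.
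\end{lemma}

\begin{proof}
(i) Since $\C_{p,m}$ is closed, we may assume that $t_{-j}$ is generated by admissible rows $x_i\in\R^{m-1}$.
Take $\ell_i=(x_i,t_{ij}/s)$ for $i\ne j$ and $\ell_j=(0,s)$, and let $s\to\infty$.
If $h=1$, rescale $\ell_1$ by a factor tending to one to restore admissibility.

(ii) Along a subsequence, some row $j>h$ diverges.
Its inner products with the other rows are bounded, so their components in its direction tend to zero.
Remove these components, rescaling the first row if $h=1$.
The resulting rows lie in a hyperplane, and their inner products converge to $t_{-j}$.

(iii) Project $\ell_{p-1}$ onto a hyperplane that contains $\ell_1,\dots,\ell_{p-2}$.
This leaves $t_{-p}$ unchanged.
\end{proof}

Let $t\in\C_{p,m}$ be irreducible.
By Lemma \ref{red}, $t=\off(LL')$ for an admissible $L$ whose first $p-2$ rows span $\R^m$.
Let $\mathcal Y$ be the affine space of pairs $y=(S,w)$, where $S$ is a symmetric $m\times m$ matrix, $w\in\R^m$, and $\ell_1'S\ell_1=b$ if $h=1$.
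Its dimension is
\[
r_m=\binom{m+1}{2}+m-h=d-\nu-1.
\]
Define an affine map $\psi:\mathcal Y\to\R^d$ by
\[
\psi(y)_{jk}=\ell_j'S\ell_k\quad(j<k<p),\qquad\psi(y)_{jp}=\ell_j'w\quad(j<p).
\]
Then $t=\psi(y_0)$ with $y_0=(I_m,\ell_p)$.
The map has three properties.
\begin{itemize}
\item[(P1)] If $S$ is positive definite, then $\psi(y)\in\C_{p,m}$. Use the rows $S^{1/2}\ell_j$ for $j<p$ and the last row $S^{-1/2}w$.
\item[(P2)] If $S$ is positive semidefinite and singular, then $\psi(y)$ is reducible, with $j=p$.
\item[(P3)] $\psi$ is injective. If $\psi$ is constant in a direction $(S_0,w_0)$, then $w_0=0$ because the rows span. If $S_0\ne0$, some $I_m+sS_0$ is positive semidefinite and singular, and (P2) makes $t$ reducible.
\end{itemize}

\begin{lemma}\label{slice}
Let $m\ge1$ and $p\ge2m+2-h$.
If $H\subset\R^d$ is an affine subspace of codimension at most $r_m$, then every connected component of $\C_{p,m}\cap H$ is unbounded.
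\end{lemma}

\begin{proof}
We use induction on $m$.
Let $\mathcal K$ be a component.

First suppose that $\mathcal K$ contains a point $t$ with $t_{-j}\in\C_{p-1,m-1}$ and $j>h$.
If $u\mapsto u_{-j}$ is not injective on $H$, then $\mathcal K$ contains a line by Lemma \ref{red}(i).
This is always so when $m=1$, because $p-1>r_1$.
Otherwise, the image $H'$ of $H$ has codimension at most $r_m-(p-1)\le r_{m-1}$, since $r_m-r_{m-1}=m+1\le p-1$.
By induction, $t_{-j}$ lies in an unbounded connected subset of $\C_{p-1,m-1}\cap H'$.
Its preimage in $H$ is unbounded and connected, and it lies in $\mathcal K$ by Lemma \ref{red}(i).

Now suppose that $\mathcal K$ has no reducible point and, for a contradiction, that it is bounded.
It is then compact.
Choose $t\in\mathcal K$ and construct $\psi$.
Let $\psi_s$ be the same map with $\ell_{p-1}+se_1$ in place of $\ell_{p-1}$.
Properties (P1) and (P2) hold for $\psi_s$.
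The condition $\psi_s(y)\in H$ is a system of at most $r_m$ affine equations in $r_m$ unknowns, with coefficients affine in $s$.
It is solved by $y_0$ at $s=0$.
If this solution is not unique, follow a half-line of solutions from $y_0$, keeping $s=0$.
If it is unique, Cramer's rule gives a solution that is rational in $s$; follow it for $s\ge0$ up to its first pole, or forever if there is none.
Either way, we obtain a continuous path of solutions along which $|s|+|y|\to\infty$.

The matrix $S$ stays positive definite on this path.
Otherwise, (P1) and (P2) would connect $t$ to a reducible point within $\C_{p,m}\cap H$.
So $\psi_s(y)$ stays in $\mathcal K$.
Take points $(s_n,S_n,w_n)$ going to infinity on the path whose images converge to some $t^*\in\mathcal K$.
Let $L_n$ be the corresponding matrices in (P1).
They are bounded by Lemma \ref{red}(ii).
Because $\ell_1,\dots,\ell_{p-2}$ span $\R^m$, $S_n$ is bounded, and then so is $w_n=S_n^{1/2}(S_n^{-1/2}w_n)$.
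Hence $s_n\to\infty$.
Row $p-1$ of $L_n$ is bounded, so $S_n^{1/2}e_1\to0$.
The first $p-2$ rows of any limit point of $L_n$ are therefore orthogonal to $e_1$.
By Lemma \ref{red}(iii), $t^*$ is reducible, a contradiction.
\end{proof}

\begin{lemma}\label{ray}
Let $\mathcal K\subset\R^{\nu+1}$ be unbounded and connected, with $0\in\mathcal K$.
The squared Euclidean distance from a standard normal vector $Z$ to $\mathcal K$ is stochastically at most $\bar\chi^2_\nu$.
\end{lemma}

\begin{proof}
The squared distance from $Z$ to a ray starting at the origin is $\bar\chi^2_\nu$.
Fix $c>0$ and condition on $|Z|^2=R$.
If $R\le c$, the squared distances to the ray and to $\mathcal K$ are both at most $c$.
If $R>c$, connectedness gives $x\in\mathcal K$ with $|x|^2=R-c$.
Then $|Z-x|^2\le c$ if and only if $Z'x/|x|\ge\sqrt{R-c}$.
This is also the condition for the squared distance to the ray through $x$ to be at most $c$.
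Its conditional probability does not depend on the direction of the ray.
\end{proof}

\begin{lemma}\label{gauss}
Let $m\ge1$, $p\ge2m+2-h$, and $t\in\C_{p,m}$.
For every positive definite $U$ and $Z\sim N(0,U)$, $\dist_U^2(t+Z,\C_{p,m})$ is stochastically at most $\bar\chi^2_\nu$.
\end{lemma}

\begin{proof}
We use induction on $m$.
First let $t$ be reducible at $j$.
By Lemma \ref{red}(i), the distance is at most the distance from $t_{-j}+Z_{-j}$ to $\C_{p-1,m-1}$, in the norm based on the covariance matrix of $Z_{-j}$.
If $m=1$, its square is at most a $\chi^2_{d-p+1}$ variable, and $d-p+1\le\nu$.
If $m\ge2$, the induction hypothesis applies, and the value of (\ref{nu}) for $(p-1,m-1)$ is $\nu-(p-1)+(m+1)\le\nu$.

Now let $t$ be irreducible.
By (P3), $\psi(\mathcal Y)=t+\mathcal E$ for a subspace $\mathcal E$ of dimension $r_m$.
Work in the inner product of $\|\cdot\|_U$.
Write $Z=B_1+Z^\perp$, where $B$ is a standard Brownian motion in $\mathcal E$ and $Z^\perp$ is an independent standard normal vector in $\mathcal E^\perp$.
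Let $\tau$ be the first time at which the matrix $S$ in $\psi^{-1}(t+B_\tau)$ is singular.

On $\{\tau<1\}$, the point $t+B_\tau$ is reducible by (P2).
Condition on the path up to $\tau$.
By the strong Markov property, $Z-B_\tau$ is centered normal, with variance $1-\tau$ along $\mathcal E$ and one along $\mathcal E^\perp$.
Its covariance matrix $\widetilde U$ is positive definite and satisfies $\widetilde U\preceq U$, so $\dist_U\le\dist_{\widetilde U}$.
The reducible case, applied with $\widetilde U$, gives the bound conditionally.

On $\{\tau\ge1\}$, we have $t+B_1\in\C_{p,m}$.
Condition on the whole path.
The affine space $H=t+B_1+\mathcal E^\perp$ has codimension $r_m$ and dimension $\nu+1$.
Lemmas \ref{slice} and \ref{ray} again give the bound conditionally.
\end{proof}

Theorem \ref{main}(a) follows from (\ref{reduce}), Lemma \ref{gauss}, and continuity of the $\bar\chi^2_\nu$ distribution.

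\subsection{Proof of Theorem \ref{main}(b)}\label{lower}

Return to the original order of the variables, and let $g=m+1$ be the number of groups.
Let $\mathcal B\subset\R^d$ consist of the vectors whose $(j,k)$ entry depends only on the unordered pair of groups containing $j$ and $k$.
Its dimension is $\binom{g+1}{2}-h=d-\nu$.
The Euclidean projection onto $\mathcal B$, denoted $\mathsf P$, replaces each entry by its block average.
Constants $C$ and $c_1$ below are positive, may change from line to line, and do not depend on $\eta$.

We first construct errors for which block averages are estimated much more precisely than contrasts within blocks.

\begin{lemma}\label{errors}
For any partition into $g\ge2$ groups and all small $\eta>0$, there is a mean-zero random vector $\epsilon$ with covariance matrix $I_p$, finite moments of all orders, and an absolutely continuous component, such that $U_\eta=\mathrm{Var}(\off(\epsilon\epsilon'))$ satisfies
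\begin{equation}
c_1\eta^{-2}|\mathsf Pu|\le\|u\|_{U_\eta}\le C\big(\eta^{-2}|\mathsf Pu|+\eta^{-1}|u-\mathsf Pu|\big)\quad\text{for all }u\in\R^d.\label{norms}
\end{equation}
\end{lemma}

\begin{proof}
For a group $a$ of size $k$, let $\iota_a=\one/\sqrt k$ and $\Pi_a=I_k-\iota_a\iota_a'$.
Let $X_a=\pm\iota_a+\sqrt{k-1}\,\theta_a$, where the sign is fair and $\theta_a$ is independent and uniform on the unit sphere orthogonal to $\iota_a$.
(If $k=1$, then $X_a=\pm1$.)
This vector has mean zero and covariance matrix $I_k$, and
\begin{equation}
(\one'X_a)^2=k=|X_a|^2.\label{cone}
\end{equation}
Let $\zeta\sim N(0,I_p)$ be independent, with blocks $\zeta_a$.
Draw $\epsilon$ from one of $g+2$ equally likely regimes.
\begin{itemize}
\item In regime $a\le g$, block $a$ is $X_a$, and each other block $a'$ is $\eta\Pi_{a'}\zeta_{a'}$.
\item In regime $g+1$, each block $a$ is $\eta\sqrt{g-1}\,\iota_a\iota_a'\zeta_a$.
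\item In regime $g+2$, $\epsilon=\eta\zeta$.
\end{itemize}
The covariance matrix is $(1+g\eta^2)(g+2)^{-1}I_p$.
Rescaling it to $I_p$ only changes the constants, so we work with the unscaled vector.

For $N\in\R^d$, let $s(N)$ be the $L^2$ norm of the mean-zero variable $N'\off(\epsilon\epsilon')$.
The last regime gives $s(N)\ge c_1\eta^2|N|$ for all $N$.
The block sums of $\off(\epsilon\epsilon')$ are $(\one'\epsilon_a)(\one'\epsilon_{a'})$ and $((\one'\epsilon_a)^2-|\epsilon_a|^2)/2$.
By (\ref{cone}) and $\one'\Pi_a=0$, these are $O(\eta^2)$ in $L^2$ in every regime.
So $s(N)\le C\eta^2|N|$ for $N\in\mathcal B$.

Now let $\mathsf PN=0$.
View $N$ as a symmetric matrix with zero diagonal.
Its blocks satisfy $\iota_a'N_{aa'}\iota_{a'}=0$.
In regime $a$,
\[
N'\off(\epsilon\epsilon')=\tfrac12X_a'N_{aa}X_a+\eta\sum_{a'\ne a}X_a'N_{aa'}\Pi_{a'}\zeta_{a'}+O_{L^2}(\eta^2|N|).
\]
The explicit terms are mutually orthogonal, and the term indexed by $a'$ has second moment $\eta^2|N_{aa'}\Pi_{a'}|^2$.
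If $X_a'N_{aa}X_a=0$ almost surely, comparing the two signs gives $\iota_a'N_{aa}\theta=\theta'N_{aa}\theta=0$ for all $\theta\perp\iota_a$, and hence $N_{aa}=0$.
By equivalence of norms, the first term has second moment at least $c_1|N_{aa}|^2$.
Also, $|N_{aa'}\Pi_{a'}|^2+|\Pi_aN_{aa'}|^2\ge|N_{aa'}|^2$, because $\iota_a'N_{aa'}\iota_{a'}=0$.
Summing over the regimes gives $s(N)\ge c_1\eta|N|$ for small $\eta$.

For general $N$, these bounds and the triangle inequality give
\[
c_1\eta|N-\mathsf PN|\le s(N)+s(\mathsf PN)\le s(N)+C\eta^2|N|\le Cs(N).
\]
Thus $\eta^2|\mathsf PN|+\eta|N-\mathsf PN|\le Cs(N)$.
Since $\|u\|_{U_\eta}=\sup_{N\ne0}N'u/s(N)$, the upper bound in (\ref{norms}) follows.
The lower bound follows by taking $N=\mathsf Pu$.
\end{proof}

We next show that the block averages hold the whole model in place.
Let $t_*=\off(\Lambda_*\Lambda_*')$.

\begin{lemma}\label{rigid}
There are $\delta_0>0$ and a nonzero linear function $\varphi$ on $\mathcal B$ such that, if $t_*+u\in\C(1)$ and $|\mathsf Pu|<\delta_0$, then $|u|\le C$ and $\varphi(\mathsf Pu)\le C|\mathsf Pu|^2$.
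\end{lemma}

\begin{proof}
By continuity, we may assume $t_*+u=\off(LL')$ with $L$ admissible.
Let $\bar L$ and $\bar\Lambda_*$ be the $g\times m$ matrices of group means of the rows.
The matrix $X_*=\bar\Lambda_*\bar\Lambda_*'$ is positive semidefinite, and its null space is spanned by $v=(1,\dots,1,-1)'/\sqrt g$.
Let $E$ be the symmetric $g\times g$ matrix of block averages of $u$, with $E_{mm}=0$ if $h=1$.
For a group $a$ of size $k\ge2$, the average of $\ell_i'\ell_j$ over distinct $i,j\in\mathcal I_a$ is $|\bar\ell_a|^2-D_a$, where
\[
D_a=\frac{1}{k(k-1)}\sum_{j\in\mathcal I_a}|\ell_j-\bar\ell_a|^2\ge0.
\]
Set $D_m=0$ if $h=1$, and let $D$ be the diagonal matrix with these entries.
Then
\begin{equation}
\bar L\bar L'=X_*+E+D.\label{means}
\end{equation}
The left-hand side has rank at most $m$, so it is singular.

Every entry of $v$ is nonzero, so $X_*+e_ae_a'$ is positive definite for each $a$.
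For small $\delta_0$, $D_a\ge1$ would therefore make (\ref{means}) positive definite.
Hence every $D_a<1$.
Equation (\ref{means}) then bounds $\bar L$, so $L$ and $u$ are bounded.

Finally, the smallest eigenvalue of $X_*+E$ is at most zero, by (\ref{means}) and $D\succeq0$.
Zero is a simple eigenvalue of $X_*$, so that eigenvalue equals $v'Ev+O(|E|^2)$.
Take $\varphi(\mathsf Pu)=v'Ev$.
\end{proof}

Let $\mathcal H=\{u\in\mathcal B:\varphi(u)\le0\}$.
This is a half-space of a subspace of codimension $\nu$.
For $Z\sim N(0,U_\eta)$, it follows that $\dist^2_{U_\eta}(Z,\mathcal H)\sim\bar\chi^2_\nu$ for every $\eta$.

Put $b_\eta=\eta^{3/2}$ and fix $R$.
Suppose $b_\eta t_*+z\in\C(b_\eta)$ and $\|z\|_{U_\eta}\le2R$.
By (\ref{norms}), $|\mathsf Pz|=O(\eta^2)$.
For small $\eta$, Lemma \ref{rigid} applies to $u=z/b_\eta$.
It gives $|z|=O(\eta^{3/2})$ and $\varphi(\mathsf Pz)\le C|\mathsf Pz|^2/b_\eta=O(\eta^{5/2})$.
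Using (\ref{norms}) again,
\[
\dist_{U_\eta}(z,\mathcal H)\le\|z-\mathsf Pz\|_{U_\eta}+\dist_{U_\eta}(\mathsf Pz,\mathcal H)=O(\eta^{1/2}),
\]
uniformly over such $z$.
When $\|Z\|_{U_\eta}\le R$, the point of $\C(b_\eta)-b_\eta t_*$ nearest to $Z$ has norm at most $2R$, because that set contains zero.
On this event,
\[
\dist_{U_\eta}(b_\eta t_*+Z,\C(b_\eta))\ge\dist_{U_\eta}(Z,\mathcal H)-O(\eta^{1/2}).
\]
The event has probability $P(\chi^2_d\le R^2)$.
Take $R$ large and then $\eta$ small, with $b_\eta\le b$.
Multiplying all vectors by $b/b_\eta$, we conclude that for $U=(b/b_\eta)^2U_\eta$ and $Z\sim N(0,U)$,
\begin{equation}
P\big(\dist_U^2(bt_*+Z,\C(b))>c\big)\ge P(\bar\chi^2_\nu>c)-\delta.\label{lowergauss}
\end{equation}

To generate this $U$, let $\pi=(b_\eta/b)^2$.
Multiply the vector in Lemma \ref{errors} by $\pi^{-1/2}$ times an independent Bernoulli($\pi$) variable.
The covariance matrix stays $I_p$, and $U_\eta$ becomes $U$.
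In the model of Theorem \ref{main}(b), the moments of $W_i$ converge to those of $\epsilon_i$.
The matrix $V=\mathrm{Var}(\vech(\epsilon_i\epsilon_i'))$ is positive definite because of the absolutely continuous component.
The Lyapunov central limit theorem and the law of large numbers show that the model is a null sequence.
It has $t_n=bt_*$ and $b_n=b$, so (\ref{reduce}) and (\ref{lowergauss}) complete the proof.
\qed

\medskip
\emph{Proof of Remark 3.5.}
Use $g=2m+1$ groups, each with at least two members.
Let the rows of $\bar\Lambda_*$ be two copies of $I_m$ and one row of ones.
Suppose $t_*+u=\off(LSL')$, where $S$ is any symmetric $m\times m$ matrix, and $|\mathsf Pu|$ is small.
The matrix $\bar LS\bar L'$ has rank at most $m$, and its off-diagonal entries are close to those of $X_*$.
After any row $a$ of $\bar\Lambda_*$ is deleted, the other rows split into two index sets, $\mathcal J_1$ and $\mathcal J_2$, that give nonsingular matrices.
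The vanishing minor with rows $\mathcal J_1\cup\{a\}$ and columns $\mathcal J_2\cup\{a\}$ determines the $a$th diagonal entry continuously from off-diagonal entries.
So $\bar LS\bar L'$ is close to $X_*$ and has $m$ positive eigenvalues.
Hence $S$ is positive definite and can be absorbed into $L$.
Equation (\ref{means}) now bounds $D$, and thus $u$.
The argument above applies to the $J$ statistic with $\mathcal B$ in place of $\mathcal H$, and $\dim\mathcal B=(m+1)(2m+1)$.
The AR-Plug statistic is at least as large.
\qed

\subsection{Proofs of Propositions \ref{one} and \ref{two}}

\emph{Proposition \ref{one} and Proposition \ref{two}(a).}
Suppose $\sqrt n\,s_n\to\infty$.
It is enough to consider subsequences along which $\Lambda_n\to\Lambda$.
Let $A$ be symmetric with $A_{mm}=0$, and let $M$ be a $p\times m$ matrix whose top block is zero.
For large $n$, the parameters $\Sigma_n+n^{-1/2}A$ and $\Lambda_n+n^{-1/2}M\Sigma_n^{-1}$ are allowed in (\ref{stat}).
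Because $n^{-1/2}\Sigma_n^{-1}\to0$, they move $t_n$ by
\[
\off(\Lambda A\Lambda'+M\Lambda'+\Lambda M')+o(1).
\]
The leading term is injective in $(A,M)$.
This is immediate when $m=1$.
When $m=2$, suppose it vanishes.
Entry $(1,2)$ gives $A_{12}=0$.
Entries $(1,j)$ and $(2,j)$ show that row $j\ge3$ of $M$ is minus row $j$ of $\Lambda A$.
Entry $(3,4)$ then gives $A_{11}\lambda_{31}\lambda_{41}=0$, so $A=0$ and $M=0$.

The image is therefore a subspace $\mathcal T$ of codimension $\nu_0$.
Each of its points is a limit of points of $\C(b_n)-t_n$.
The limit superior of the distance in (\ref{reduce}) is thus at most $\dist_U(Z,\mathcal T)$, whose square is $\chi^2_{\nu_0}$.

If $\sqrt n\,s_n$ does not diverge, choose $b>\liminf_n\sqrt n\,s_n$.
Use the model of Theorem \ref{main}(b) with $\Sigma_n=\max(bn^{-1/2},s_n)I_m$.
It is a null sequence in the class, because $\Lambda_*$ has $\lambda_{31}=\lambda_{41}=1$ when $m=2$ and $h=1$.
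It agrees with the original example along a subsequence.
Theorem \ref{main} gives the size, which exceeds $\alpha$ because $\nu\ge\nu_0$.
\qed

\medskip
\emph{Proposition \ref{two}(b).}
Let $\C^\circ$ be the set $\C$ for one factor, $h=0$, and the $p-1$ variables other than the second.
Define $R_n(t)_{jk}=t_{jk}-t_{2j}t_{2k}/b_n$ for distinct $j,k\ne2$.
Rotating $L$ so that $\ell_2=(\sqrt{b_n},0)'$ shows that $t\in\C(b_n)$ if and only if $R_n(t)\in\C^\circ$.

We have $b_n\to\infty$, and $t_{n,2j}/b_n$ is bounded.
Pass to a subsequence along which $t_{n,2j}/b_n\to a_j$, and define
\[
(Az)_{jk}=z_{jk}-a_jz_{2k}-a_kz_{2j}.
\]
The bijection $z\mapsto((z_{2j})_j,R_n(t_n+z)-R_n(t_n))$ and its inverse converge, uniformly on bounded sets, to the linear bijection $z\mapsto((z_{2j})_j,Az)$ and its inverse.
Nearest points to $Z$ in sets containing zero have norm at most $2\|Z\|_U$.
Hence (\ref{reduce}) becomes
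\[
T_n^{1/2}=\dist_{AUA'}(R_n(t_n)+AZ,\C^\circ)+o_p(1).
\]
Lemma \ref{gauss}, with $p-1\ge4$ variables, gives the upper bound.

For the lower bound, let $f_2$ be a fair sign and $f_1=f_2+n^{-1/4}\xi$, with $\xi$ standard normal.
For $j\ge3$, set $\lambda_{j1}=1$ and fix any $\lambda_{j2}$.
Let $\epsilon_2\sim N(0,\phi_2)$.
Let the other errors be those used for (\ref{lowergauss}) with one factor, $h=0$, $b=1$, and $p-1$ variables.
Take these four ingredients to be independent.
This is a null sequence in the class, and $R_n(t_n)=\off(\one\one')$ is the point in (\ref{lowergauss}).
In the limit, $W_j=a_jf_2+\epsilon_j$ for $j\ne2$, and
\[
(A\off(WW'))_{jk}=(\epsilon_j-a_j\epsilon_2)(\epsilon_k-a_k\epsilon_2)-a_ja_k(f_2+\epsilon_2)^2.
\]
As $\phi_2\to0$, this converges in $L^2$ to $\epsilon_j\epsilon_k-a_ja_k$.
So $AUA'$ converges to the covariance matrix in (\ref{lowergauss}).
The distance is continuous in the point and the covariance matrix.
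For small positive $\phi_2$, we therefore have $\liminf_nP(T_n>c)\ge P(\bar\chi^2_{\nu'}>c)-2\delta$.
\qed

\subsection{Proof of Proposition \ref{ktest}}

\emph{Step 1: the limit problem.}
Here $t_n=0$, $b_n=\kappa^2\sqrt p$, and $U=I_d$.
Let $\hat\ell\in\R^p$ be the fitted $L$, with first entry $\kappa p^{1/4}$.
Let $r=Z_n-\off(\hat\ell\hat\ell')$, and let $w$ be the derivative of $\off(\ell\ell')$ with respect to $\ell_1$ at $\hat\ell$.
The span of the Jacobian contains all the variance coordinates and a vector whose covariance coordinates are $w$.
Therefore, if $w\ne0$,
\[
K_n\ge(r'\widehat U_n^{-1}w)^2/(w'\widehat U_n^{-1}w).
\]
The objective is coercive in $(\ell_2,\dots,\ell_p)$, locally uniformly in $(Z_n,\widehat U_n)$.
So $\hat\ell$ stays bounded as $(Z_n,\widehat U_n)\to(Z,I_d)$, and its limit points minimize $|Z-\off(\ell\ell')|^2$ subject to the same first entry.

Write $\ell=p^{1/4}x$.
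Let $G$ be symmetric with zero diagonal and $\off(G)=Z/\sqrt p$.
The limit problem maximizes
\[
\Gamma(x)=x'Gx-\sum_{j<k}x_j^2x_k^2\quad\text{subject to }x_1=\kappa.
\]
At a maximizer $\hat x$, the bound on $K_n$ becomes $p\,(\partial_1\Gamma(\hat x))^2/(4|\hat x_{-1}|^2)$, where $\hat x_{-1}$ omits the first entry.
It suffices to find $c_2,C_2>0$ such that, with probability tending to one as $p\to\infty$, every maximizer satisfies
\begin{equation}
|\hat x|^2\le C_2\quad\text{and}\quad\partial_1\Gamma(\hat x)\le-c_2.\label{goal}
\end{equation}
(The second inequality implies $\hat x_{-1}\ne0$, and hence $w\ne0$.)

For $A>0$, define
\[
F(A,s)=2\sqrt{s(A+s)}-As-s^2/2,\qquad F^*(A)=\max_{s\ge0}F(A,s)>0.
\]
The function $F$ is strictly concave in $s$ and has an interior maximizer.
There, $\sqrt{s(A+s)}=(A+2s)/(A+s)>1$.
By the envelope theorem, the derivative of $F^*$ is $s/\sqrt{s(A+s)}-s<0$.

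Let $\widetilde G$ be $G$ plus a diagonal of independent $N(0,2/p)$ entries.
This is a Gaussian orthogonal ensemble matrix, and $\widetilde G-G$ has operator norm $o_p(1)$.

\medskip
\emph{Step 2: a lower bound on the maximum.}
By the tridiagonal reduction of \cite{Trotter1984}, there is a random orthonormal basis $q_1=e_1,q_2,\dots,q_p$ in which $\widetilde G$ is tridiagonal.
Its diagonal entries are $N(0,2/p)$, and its $i$th off-diagonal entry is distributed as $(\chi^2_{p-i}/p)^{1/2}$.
Let $s$ maximize $F(\kappa^2,\cdot)$, and let $\varrho=\sqrt{s/(\kappa^2+s)}$.
Take $x=\kappa\sum_{i=1}^N\varrho^{i-1}q_i$.
As $p\to\infty$ and then $N\to\infty$, we have $|x_{-1}|^2\to s$ and
\[
x'Gx\to_p2\kappa^2\varrho/(1-\varrho^2)=2\sqrt{s(\kappa^2+s)}.
\]
Also, $\sum_{j<k}x_j^2x_k^2\le\kappa^2|x_{-1}|^2+|x_{-1}|^4/2$.
Hence
\begin{equation}
\Gamma(\hat x)\ge F^*(\kappa^2)-o_p(1).\label{maxlow}
\end{equation}

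\emph{Step 3: a uniform upper bound.}
Fix $\varepsilon\in(0,1/2)$ and an integer $N\ge1/\varepsilon$.
Consider index sets $\mathcal S$ of size $N+1$ that contain $1$.
Split $x$ into $y=x_{\mathcal S}$ and $v=x_{\mathcal S^c}$.
We claim that, with probability tending to one, for all such $\mathcal S$ and all $x$,
\begin{equation}
2y'G_{\mathcal S\mathcal S^c}v+v'G_{\mathcal S^c\mathcal S^c}v\le2(1+\varepsilon)|v||x|.\label{sf}
\end{equation}
To see this, fix $\mathcal S$ and a unit vector $(y,\omega)\in\R^{N+2}$.
For unit vectors $\theta$, set $X_\theta=2y'\widetilde G_{\mathcal S\mathcal S^c}\theta+\omega\,\theta'\widetilde G_{\mathcal S^c\mathcal S^c}\theta$.
Then $EX_\theta^2\le4/p$, and
\[
E(X_\theta-X_\vartheta)^2=\big(4|y|^2|\theta-\vartheta|^2+2\omega^2|\theta\theta'-\vartheta\vartheta'|^2\big)/p\le4|\theta-\vartheta|^2/p.
\]
The right-hand side is the increment variance of $2\zeta'\theta/\sqrt p$, where $\zeta$ is standard normal.
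The Sudakov-Fernique inequality gives $E\max_\theta X_\theta\le2$.
Gaussian concentration then gives $P(\max_\theta X_\theta>2+\varepsilon')\le e^{-p\varepsilon'^2/8}$; see \citet[Chapter 2]{AdlerTaylor2007} for both inequalities.
Take a union bound over the at most $p^N$ sets $\mathcal S$ and a fixed $\varepsilon'$-net of unit vectors $(y,\omega)$.
The maximum is sublinear in $(y,\omega)$, so it is at most $(2+\varepsilon')/(1-\varepsilon')$ on the whole sphere.
For small $\varepsilon'$, (\ref{sf}) follows by homogeneity, with $\omega=|v|$ and $\theta=v/|v|$.

Given any $x$, let $\mathcal S$ consist of $1$ and the indices of the $N$ largest other entries in absolute value.
Put $A=|y|^2\ge x_1^2$, $s=|v|^2$, and $M=As+s^2/2$.
Pairs within $\mathcal S$ contribute at most $(N+1)^2\max_{j,k}G_{jk}^2=o_p(1)$ to $\Gamma(x)$.
Since $\max_jv_j^2\le\varepsilon A$, the sum of $x_j^2x_k^2$ over the other pairs is at least $(1-\varepsilon)M$.
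Thus, with probability tending to one, for all $x$,
\[
\Gamma(x)\le\varepsilon+2(1+\varepsilon)\sqrt{s(A+s)}-(1-\varepsilon)M.
\]
Because $s(A+s)\le2M$, the inequality $\Gamma(x)\ge0$ bounds $M$ and $s$ by absolute constants.
For an absolute constant $C$ and all $x$ with $x_1\ne0$, it follows that
\begin{equation}
\Gamma(x)\le F^*(A)+C\varepsilon\le F^*(x_1^2)+C\varepsilon.\label{maxup}
\end{equation}
(This is trivial when $\Gamma(x)<0$.)

\medskip
\emph{Step 4: the score.}
The function $F^*$ is strictly decreasing.
For all small $\varepsilon$, (\ref{maxlow}) and (\ref{maxup}) therefore force $A\le\kappa^2+1$ at $\hat x$.
Hence $|\hat x|^2=A+s\le C_2$, where $C_2$ does not depend on $\varepsilon$.
For $\delta>0$,
\[
\Gamma(\hat x+\delta e_1)=\Gamma(\hat x)+\delta\,\partial_1\Gamma(\hat x)-\delta^2|\hat x_{-1}|^2.
\]
Apply (\ref{maxup}) to the left-hand side and (\ref{maxlow}) to $\Gamma(\hat x)$.
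With probability tending to one,
\[
\partial_1\Gamma(\hat x)\le\frac{F^*((\kappa+\delta)^2)-F^*(\kappa^2)}{\delta}+C_2\delta+\frac{(C+1)\varepsilon}{\delta}.
\]
The first term has a negative limit as $\delta\to0$.
Choosing $\delta$ small and then $\varepsilon$ small proves (\ref{goal}).
\qed

\end{document}
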